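# Unfolding Horn-ALCHIQ into Conjunctive Mappings: Completeness and Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access (OBDA), an expressive ontology can sometimes be replaced by a DL-Lite$_{\mathcal R}$ ontology at the price of a richer mapping. The known technique unfolds the ontology into the mapping and cuts the unfolding at a finite depth. A rewriting may, however, use arbitrary first-order source queries. Can such a rewriting exist although every cut loses answers?

We show that it cannot, provided the ontology is in Horn-$\mathcal{ALCHIQ}$ normal form and the given source queries are unions of conjunctive queries with inequalities (UCQ$^{\neq}$s). The source may have keys and other denial constraints. The obstacle is that number restrictions introduce inequalities, in whose presence the classical theorems on boundedness and preservation fail. We overcome it with a preservation theorem for finite databases: a first-order query is equivalent to a UCQ$^{\neq}$ if and only if it is monotone and is unaffected by adding a petal to a large sunflower. This extends Rossman's homomorphism preservation theorem, and it implies that first-order definable predicates of monadic Datalog programs with inequalities are bounded. We also show that rewritability of the above specifications is recursively enumerable but undecidable, and that one source query with negated atoms can make all cuts incomplete for a rewritable specification.

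## 1 Introduction

An OBDA specification consists of a relational schema, an ontology, and a mapping that populates the ontology from the database. Queries can be handed to the database engine when the ontology is in DL-Lite$_{\mathcal R}$ (Calvanese et al. 2007). For richer ontologies, Botoeva et al. (2016) proposed to move the excess expressive power into the mapping. They call a DL-Lite$_{\mathcal R}$ specification a *CQ-rewriting* of a given one if the two agree on all conjunctive queries over all databases. To find one, they translate a Horn-$\mathcal{ALCHIQ}$ ontology into Datalog, unfold the program into the mapping, and *cut* the unfolding at some depth.

For instance, suppose that freezing an account freezes its subaccounts, and that an account has at most one master account:
$$\mathsf{Frozen}\sqsubseteq\forall\mathsf{hasSub}.\mathsf{Frozen},\qquad \top\sqsubseteq{\le}1\,\mathsf{master}.\top .$$
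The mapping reads frozen accounts from one table. It turns each row $(x,y)$ of a second table into $\mathsf{hasSub}(x,y)$, $\mathsf{master}(y,x)$ and $\mathsf{master}(x,x)$. The first axiom alone expresses reachability and admits no rewriting. With the second axiom, two rows $(a,b)$ and $(b,c)$ with $a\ne b$ are inconsistent, and a shallow cut returns all answers. Here rewritability arises from the interaction of a number restriction with the mapping.

Cuts use only joins, unions and inequalities, whereas the mapping of a CQ-rewriting may use all of first-order logic (FO). We ask whether this difference matters. *If a specification has a CQ-rewriting, is one of its cuts a CQ-rewriting?* A negative answer would mean that a designer who uses negation can succeed where unfolding fails at every depth.

For conjunctive mappings and ontologies without number restrictions, known results give a positive answer. FO-definable Datalog predicates are bounded (Ajtai and Gurevich 1994). More generally, FO queries preserved under homomorphisms between finite structures are unions of conjunctive queries (Rossman 2008). Under the unique name assumption, however, number restrictions put inequalities into the program, and Ajtai and Gurevich showed that their theorem fails for Datalog with inequalities.

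Other techniques do not cover this case either. Bienvenu et al. (2016) obtain rewritings into unions of conjunctive queries for Horn-$\mathcal{SHIF}$ without mappings, by reducing to tree-like data. With a mapping, one functional role can impose arbitrary functional dependencies on the source, and that reduction is lost. Feier, Kuusisto, and Lutz (2019) treat monadic disjunctive Datalog without inequalities. The preservation theorems of Atserias, Dawar, and Grohe (2008) and of Dawar and Eleftheriadis (2024) require sparse classes of structures.

We answer the question positively for Horn-$\mathcal{ALCHIQ}$ TBoxes in normal form and UCQ$^{\neq}$ mappings, also in the presence of denial constraints. The main step is a semantic characterization of the UCQ$^{\neq}$s among the FO queries on finite databases. It applies to monadic disjunctive Datalog with inequalities and to ontologies given by tuple- and equality-generating dependencies, and it contains Rossman's theorem as a special case. We then show that CQ-rewritability of our specifications is r.e.-complete, and that completeness of cutting does not extend to source queries with negated atoms.

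Section 2 fixes notation, and Section 3 defines cuts. Section 4 presents the preservation theorem, which Section 5 applies to OBDA. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Ontologies

A *role* is a role name or its inverse. As in Botoeva et al. (2016), Horn-$\mathcal{ALCHIQ}$ TBoxes are in *normal form*. Their axioms are
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq C,\qquad R_1\sqsubseteq R_2,\qquad R_1\sqcap R_2\sqsubseteq\bot,$$
where $C$ is $\bot$, $A$, $\exists R.A$, $\forall R.A$ or ${\le}1\,R.A$, and $A,A_i$ are concept names or $\top$. A DL-Lite$_{\mathcal R}$ TBox contains inclusions and disjointness axioms between roles, and between concepts of the forms $A$ and $\exists R$. We write $\mathrm{sig}(\mathcal T)$ for the set of concept and role names in $\mathcal T$.

We make the unique name assumption. We also admit the empty interpretation, which matters only for the empty ABox.

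### 2.2 Databases and Queries

A *schema* $\mathcal S$ is a finite set of predicates of positive arity. An *instance* $D$ is a set of facts over a finite domain $\mathrm{dom}(D)$, and $D[X]$ is its restriction to $X\subseteq\mathrm{dom}(D)$. Queries mention no constants and are invariant under isomorphism. They are also *domain independent*: elements that occur in no fact neither appear in answers nor influence them. A query $Q$ is *monotone* if $D\subseteq D'$ implies $Q(D)\subseteq Q(D')$.

A CQ$^{\neq}$ is a conjunctive query (CQ) that may contain inequalities between its variables, and a UCQ$^{\neq}$ is a finite union of CQ$^{\neq}$s. Answer variables may be repeated. A *denial constraint* is the negation of a Boolean CQ$^{\neq}$; keys and functional dependencies are examples. A schema may carry finitely many denial constraints, and the instances satisfying them are *legal*. Without constraints, this is the setting of Botoeva et al.

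For a Datalog program $\Pi$ with inequalities, $\Pi^k(D)$ is the set of facts derived from $D$ in $k$ rounds, and $\Pi^\infty(D)=\bigcup_k\Pi^k(D)$. A predicate is *bounded* if, for some $k$ and all $D$, its facts in $\Pi^\infty(D)$ belong to $\Pi^k(D)$.

### 2.3 OBDA and Rewritings

An *OBDA specification* is a triple $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$. The *mapping* $\mathcal M$ is a finite set of assertions $\varphi(\vec x)\leadsto N(\vec x)$, where $N\in\mathrm{sig}(\mathcal T)$ and the *source query* $\varphi$ is an FO query over $\mathcal S$. Evaluating the source queries on $D$ yields an ABox $\mathcal A_{\mathcal M,D}$.

We write $\mathit{cert}(q,\mathcal P,D)$ for the certain answers to a CQ $q$ over $\langle\mathcal T,\mathcal A_{\mathcal M,D}\rangle$. If this ontology has no model, then $D$ is *inconsistent*, and every tuple of individuals of $\mathcal A_{\mathcal M,D}$ is an answer.

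A specification $\mathcal P'=\langle\mathcal T',\mathcal M',\mathcal S\rangle$ is a *CQ-rewriting* of $\mathcal P$ if $\mathcal T'$ is a DL-Lite$_{\mathcal R}$ TBox with $\mathrm{sig}(\mathcal T)\subseteq\mathrm{sig}(\mathcal T')$, and $\mathit{cert}(q,\mathcal P',D)=\mathit{cert}(q,\mathcal P,D)$ for all legal $D$ and all CQs $q$ over $\mathrm{sig}(\mathcal T)$.

We use the fact that the certain answers to a CQ under a DL-Lite$_{\mathcal R}$ TBox, including the inconsistent case, are defined by a union of CQs over the ABox (Calvanese et al. 2007).

## 3 Cuts of OBDA Specifications

Let $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$ have a Horn-$\mathcal{ALCHIQ}$ TBox and UCQ$^{\neq}$ source queries. The following is a variant of the construction of Botoeva et al., with a Datalog translation in the style of Eiter et al. (2012). We keep track of *sets* of roles, since a number restriction may force several existential restrictions to share a witness.

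A *type* $t$ is a set consisting of $\top$ and some concept names of $\mathcal T$. Types and sets of roles are read as conjunctions. A *link* of $t$ is a pair $(\rho,t')$ of a nonempty set of roles over $\mathrm{sig}(\mathcal T)$ and a type such that
$$\mathcal T\models\forall x\,\bigl(t(x)\to\exists y\,(\rho(x,y)\wedge t'(y))\bigr).$$
Links are computable, because CQ entailment is decidable (Eiter et al. 2012).

The program $\Pi$ consists of $\mathcal M$, read as a set of rules, and the rules below. In it, $\top$ is a unary and $\bot$ a nullary predicate, and $N$ ranges over $\mathrm{sig}(\mathcal T)$.

1. $\top(x)\leftarrow N(\vec z)$, for each variable $x$ of $\vec z$.
2. $A(x)\leftarrow t(x)$ if $\mathcal T\models t\sqsubseteq A$, and $\bot\leftarrow t(x)$ if $\mathcal T\models t\sqsubseteq\bot$.
3. The role inclusions, role disjointness axioms and axioms $t\sqsubseteq\forall R.A$ of $\mathcal T$, read as rules.
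4. $\bot\leftarrow t_0(x),R(x,y),A(y),R(x,z),A(z),y\ne z$, for each axiom $t_0\sqsubseteq{\le}1\,R.A$.
5. $\alpha\leftarrow t(x),R(x,y),A(y)$, for each such axiom, each type $t\supseteq t_0$, each link $(\rho,t')$ of $t$ with $R\in\rho$ and $A\in t'$, and each atom $\alpha$ of $\rho(x,y)\wedge t'(y)$.
6. $N(\vec x)\leftarrow\bot,\top(\vec x)$, where $\top(\vec x)$ asserts $\top$ of each variable.
7. $A_t(x)\leftarrow t(x)$, where $A_t$ is a new concept name for each type $t$.

The DL-Lite$_{\mathcal R}$ TBox $\mathcal T_r$ contains $N\sqsubseteq N$ for all $N\in\mathrm{sig}(\mathcal T)$, and $A_t\sqsubseteq A$ for all concept names $A\in t$. For each link $(\rho,t')$ of each type $t$, it also has a new role name $P$ and the axioms
$$A_t\sqsubseteq\exists P,\qquad \exists P^-\sqsubseteq A_{t'},\qquad P\sqsubseteq R\quad(R\in\rho).$$

**Lemma 1.** *Let $D$ be an instance, and let $\mathcal A^\infty$ consist of the facts about concept and role names in $\Pi^\infty(D)$.*

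*(a) For $N\in\mathrm{sig}(\mathcal T)$, we have $N(\vec a)\in\mathcal A^\infty$ iff $\vec a\in\mathit{cert}(N(\vec x),\mathcal P,D)$.*

*(b) For every CQ $q$ over $\mathrm{sig}(\mathcal T)$, the set of certain answers over $\langle\mathcal T_r,\mathcal A^\infty\rangle$ is $\mathit{cert}(q,\mathcal P,D)$.*

For each concept or role name $N$ of $\Pi$, unfolding $\Pi$ to depth $k$ gives a UCQ$^{\neq}$ $\varphi^N_k$ that defines the $N$-facts of $\Pi^k(D)$.

**Definition 2.** The *cut* of $\mathcal P$ at depth $k$ is $\mathcal P_k=\langle\mathcal T_r,\mathcal M_k,\mathcal S\rangle$, where $\mathcal M_k$ consists of the assertions $\varphi^N_k(\vec x)\leadsto N(\vec x)$.

By Lemma 1, a cut returns only correct answers. It remains to determine when some cut returns all of them.

## 4 A Preservation Theorem for Inequalities

In this section, equivalence and definability refer to all finite instances. Every UCQ$^{\neq}$ is a monotone FO query, but the example of Ajtai and Gurevich refutes the converse. We identify the missing condition.

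A *pattern* $p(\vec x;\vec y)$ consists of distinct *base* variables $\vec x$, a nonempty tuple of further distinct variables $\vec y$ called *tips*, and a set of $\mathcal S$-atoms over these variables, each containing a tip. Its *size* is $|\vec x|+|\vec y|$.

A *sunflower* of $p$ at $\vec c$ in $D$ consists of *petals* $p(\vec c;\vec d_1),\dots,p(\vec c;\vec d_\nu)\subseteq D$ such that all entries of $\vec c,\vec d_1,\dots,\vec d_\nu$ are distinct. To *add a petal* is to extend $D$ by distinct new elements $\vec d$ and the facts $p(\vec c;\vec d)$. The old tips may occur in further facts of $D$, and those facts are not copied.

**Definition 3.** A query $Q$ is *stable* if for every $k$ there is $\nu(k)\ge1$ with the following property. Whenever $D'$ results from $D$ by adding a petal to a sunflower that has $\nu(k)$ petals and a pattern of size at most $k$, the sets $Q(D)$ and $Q(D')$ contain the same tuples over $\mathrm{dom}(D)$.

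**Theorem 4.** *An FO query is equivalent to a UCQ$^{\neq}$ on finite instances iff it is monotone and stable.*

The plan of the proof is that of Rossman (2008): two instances that agree on small existential properties are extended, harmlessly and in finitely many steps, until they agree on FO formulas of a given rank. Rossman may use any extension that retracts onto the original. We may copy only configurations that are already frequent, so elements that cannot be moved must be matched separately. A similar distinction underlies the analysis of algebraic closure in infinite graphs by Cherlin, Shelah, and Shi (1999). Our proof uses no earlier preservation theorem.

A *monadic disjunctive program* has rules whose heads are possibly empty disjunctions of unary or nullary intensional atoms, and *goal rules* with heads $\mathit{goal}(\vec x)$ of any fixed arity. Bodies consist of $\mathcal S$-atoms, intensional atoms other than $\mathit{goal}$, and inequalities. Every variable of a rule occurs in a relational atom of its body. A tuple $\vec a$ of elements occurring in facts is an answer if every interpretation of the intensional predicates that satisfies the non-goal rules makes some goal rule fire for $\vec a$.

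**Lemma 5.** *The following queries are monotone and stable:*

*(a) queries defined by monadic disjunctive programs with inequalities;*

*(b) possibly infinite unions of CQ$^{\neq}$s with a uniform bound on the number of inequalities per disjunct.*

**Corollary 6.** *Let $Q$ be FO-definable on finite instances.*

*(a) If $Q$ is defined by a monadic disjunctive program with inequalities, then it is equivalent to a UCQ$^{\neq}$. In particular, FO-definable predicates of monadic Datalog programs with inequalities are bounded.*

*(b) If $Q$ is a union as in Lemma 5(b), then it equals a finite subunion.*

*(c) If $Q$ returns the certain answers to a CQ under tuple- and equality-generating dependencies and the unique name assumption, then it is equivalent to a UCQ$^{\neq}$ with at most one inequality per disjunct.*

Rossman's theorem is the case of (b) with no inequalities. By the example of Ajtai and Gurevich, neither monadicity in (a) nor the uniform bound in (b) can be dropped.

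## 5 Completeness of Cutting

The program $\Pi$ derives role facts, but the rules that do so can be unfolded into the others. What remains is monadic, so Corollary 6 applies and yields our main result on OBDA.

**Theorem 7.** *Let $\mathcal P$ have a Horn-$\mathcal{ALCHIQ}$ TBox $\mathcal T$ in normal form, UCQ$^{\neq}$ source queries, and a schema with finitely many denial constraints. The following are equivalent:*

1. *$\mathcal P$ has a CQ-rewriting, with arbitrary FO source queries.*
2. *For every $N\in\mathrm{sig}(\mathcal T)$, the query $D\mapsto\mathit{cert}(N(\vec x),\mathcal P,D)$ is FO-definable on legal instances.*
3. *There is a $k$ such that $\Pi^k(D)=\Pi^\infty(D)$ for all legal $D$.*
4. *Some cut $\mathcal P_k$ is a CQ-rewriting of $\mathcal P$.*

Thus negation in the new mapping makes no further specification of this class rewritable. By Condition 2, neither does a different FO-rewritable target language.

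Botoeva et al. prove that CQ-rewritability is decidable for Horn-$\mathcal{ALCHI}$ TBoxes of depth one with unions of CQs as source queries, and undecidable for $\mathcal{EL}$ with FO source queries. We can now settle the case of number restrictions. Theorem 7 supplies the upper bound. The lower bound is a counter machine simulation, in the tradition of undecidability proofs for Datalog boundedness (Gaifman et al. 1993).

**Theorem 8.** *For the specifications of Theorem 7, CQ-rewritability is r.e.-complete. Hardness holds without constraints, with CQs as source queries, and with TBoxes consisting of axioms $A\sqsubseteq\forall R.B$, one axiom $E\sqsubseteq\bot$, and one axiom $\top\sqsubseteq{\le}1\,F.\top$.*

Finally, Theorem 7 needs its restriction on the given mapping. The following result adapts the idea of Tait's (1959) counterexample to the Łoś–Tarski theorem in the finite.

**Theorem 9.** *There is a specification with TBox $\{A\sqsubseteq\forall R.A,\ E\sqsubseteq\bot\}$ and no constraints that has a CQ-rewriting, but none whose source queries are existential FO formulas. Its source queries are CQs, except for one that also contains an inequality and two negated atoms.*

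Unfolding this specification to any finite depth produces existential source queries, so every cut loses answers.

## 6 Conclusions

For Horn-$\mathcal{ALCHIQ}$ TBoxes in normal form and UCQ$^{\neq}$ mappings, unfolding and cutting finds a DL-Lite$_{\mathcal R}$ rewriting whenever one exists. This follows from a characterization of UCQ$^{\neq}$s on finite databases that is independent of description logics.

We leave open *(i)* whether Theorem 7 survives foreign keys, which are not denial constraints; *(ii)* whether it survives when the new mapping may use order or aggregation; and *(iii)* which natural restrictions on the mapping of functional roles restore decidability.

## A Appendix

### A.1 Proof of Lemma 1

Every model of $\langle\mathcal T,\mathcal A_{\mathcal M,D}\rangle$ expands to a model of $\mathcal T_r$ and rules 1–7 in which $\bot$ is false. To see this, interpret $A_t$ as $t$, and the role name of a link $(\rho,t')$ as $\rho(x,y)\wedge t'(y)$. The ABoxes $\mathcal A^\infty$ and $\mathcal A_{\mathcal M,D}$ have the same individuals, so soundness follows in (a) and (b).

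If $\bot$ is derived, then $D$ is inconsistent. Rule 6 then puts all $\mathrm{sig}(\mathcal T)$-facts over the individuals into $\mathcal A^\infty$, and both claims hold.

Suppose that $\bot$ is not derived. We build an interpretation $\mathcal I$, starting from the $\mathrm{sig}(\mathcal T)$-facts of $\mathcal A^\infty$. Write $\mathrm{tp}(d)$ for the type of an element $d$. The *old neighbours* of an individual are all the individuals; the only old neighbour of any other element is its parent. For each element $d$, consider each link $(\rho,t')$ of $\mathrm{tp}(d)$ that is maximal under componentwise inclusion. Unless an old neighbour already witnesses it, give $d$ a new child $e$ with exactly the facts $\rho(d,e)$ and $t'(e)$. Continue with the children.

Each type in $\mathcal I$ is satisfiable and closed under consequence with respect to $\mathcal T$. For individuals this follows from rule 2. For children it follows from maximality and the satisfiability of the parent's type. Hence the axioms with right-hand side $A$ or $\bot$ hold. Existential axioms hold because each link lies below a maximal one.

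Role axioms and universal axioms hold between individuals by rule 3. On a new edge, role axioms hold by maximality and satisfiability. Universal axioms hold towards the child by maximality, and towards the parent because its type is closed under consequence.

Finally, suppose that $d$ violates $t_0\sqsubseteq{\le}1\,R.A$ with successors $e_1\ne e_2$. They are not both old neighbours, by rule 4. They are not both children, since the componentwise union of their two maximal links would be a link. So we may assume that $e_1$ is a child, created for $(\rho,t')$, and that $e_2$ is an old neighbour.

- If $d$ is an individual, rule 5 shows that $e_2$ witnesses $(\rho,t')$.
- Otherwise $d$ was created for a link $(\rho_0,\mathrm{tp}(d))$ of $\mathrm{tp}(e_2)$. In a model of $\mathcal T$, any $x$ satisfying $\mathrm{tp}(e_2)$ has a witness $y$ for this link. The number restriction forces the $(\rho,t')$-witness of $y$ to be $x$. So $\mathcal T\models\mathrm{tp}(e_2)\sqsubseteq t'$, and $(\rho_0\cup\rho^-,\mathrm{tp}(d))$ is a link of $\mathrm{tp}(e_2)$. By closure and maximality, $e_2$ again witnesses $(\rho,t')$.

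In both cases $e_1$ would not have been created.

Thus $\mathcal I$ is a model of $\langle\mathcal T,\mathcal A_{\mathcal M,D}\rangle$. It has no additional facts over the individuals, which proves (a). By induction on depth, it maps homomorphically into every model of $\langle\mathcal T_r,\mathcal A^\infty\rangle$, fixing the individuals and sending each $d$ into $A_{\mathrm{tp}(d)}$. This proves (b). ∎

### A.2 Proof of Theorem 4

An *embedding* of $X\subseteq\mathrm{dom}(D)$ into $D'$ is an injection $X\to\mathrm{dom}(D')$ that sends the facts of $D[X]$ to facts of $D'$. It need not reflect facts. A *$U$-embedding of $Z$* is an embedding of $U\cup Z$ into $D$ itself that fixes $U$ pointwise.

A map $f\colon U\to\mathrm{dom}(D')$ is *$\pi$-extensible* if it extends to an embedding of $U\cup Z$ for every $Z\subseteq\mathrm{dom}(D)$ with $|Z|\le\pi$. A bijection $f\colon U\to U'$ is a *$\pi$-match* between $D$ and $D'$ if $f$ and $f^{-1}$ are both $\pi$-extensible. Both notions are preserved under composition, restriction and decreasing $\pi$. A $0$-match is a partial isomorphism.

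#### Samples and critical elements

A set $H\supseteq U$ is an *$r$-sample* of $D$ over $U$ if, for all $Z,T\subseteq\mathrm{dom}(D)$ of size at most $r$, there is a $U$-embedding $e$ of $Z$ with image in $H$ such that
$$e(z)\in T\ \text{ implies }\ e(z)=z.$$
This is a version of representative families (Monien 1985). Note that if $g$ embeds a $\pi$-sample over $U$ into $D'$, then $g|_U$ is $\pi$-extensible.

**Lemma 10.** *There is a function $s$, depending only on the schema and satisfying $s(u,r)\ge u$, such that every instance has an $r$-sample of size at most $s(u,r)$ over each set $U$ of size at most $u$.*

*Proof.* Put $H_0=U$. Obtain $H_{j+1}$ from $H_j$ by adding one set $Z$ with $|Z|\le r$ for each isomorphism type of $D[H_j\cup Z]$ over $H_j$. The size of $H=H_{r+1}$ is bounded in terms of $u$ and $r$.

Given $Z$ and $T$, choose $j\le r$ such that $T$ misses $H_{j+1}\setminus H_j$. Let $e$ be the isomorphism over $H_j$ that takes $Z$ to its representative. If $e(z)\in T$, then $e(z)\in H_j$, and so $e(z)=z$. ∎

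A *transversal* of a family of sets is a set that meets every member. An element is *$r$-critical over $U$* if, for some $Y\subseteq Z\subseteq\mathrm{dom}(D)$ with $|Z|\le r$, it belongs to an inclusion-minimal transversal of size at most $r$ of the family
$$\mathcal F=\{e(Y)\mid e\text{ is a $U$-embedding of }Z\}.$$
The next two lemmas say that non-critical elements can be moved and that critical elements can be matched.

**Lemma 11.** *Let $C,Z,T\subseteq\mathrm{dom}(D)$ have size at most $r$, and let $C$ contain no $r$-critical element over $U$.*

*(a) If $C\subseteq Z$, then some $U$-embedding $e$ of $Z$ has $e(C)\cap T=\emptyset$.*

*(b) Some $U$-embedding $e$ of $Z$ has $e(Z)\cap C=\emptyset$.*

*Proof.* If (a) fails, then $T$ contains a minimal transversal for $Y=C$. This transversal meets $C$, because the identity is a $U$-embedding. If (b) fails, then $C$ contains a minimal transversal for $Y=Z$, which is nonempty for the same reason. Either way, $C$ contains a critical element. ∎

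**Lemma 12.** *For all $u,r,\pi$ there is $\pi'\ge\pi$ with the following property. If $f\colon U\to U'$ is a $\pi'$-match between $D$ and $D'$, $|U|\le u$, and $c$ is $r$-critical over $U$, then $f$ extends to a $\pi$-match with domain $U\cup\{c\}$.*

*Proof.* Let $Y,Z,\mathcal F$ witness that $c$ is critical. Let $\mathcal F'$ consist of the sets $e(Y)$, where $e$ embeds $U\cup Z$ into $D'$ and extends $f$. For $i\le r$, let $\mathcal K_i$ and $\mathcal K'_i$ be the families of minimal transversals of size $i$ of $\mathcal F$ and $\mathcal F'$. Let $K$ and $K'$ be the sets of all elements occurring in these transversals, so that $c\in K$.

Take $r$-samples $H$ of $D$ over $U$ and $H'$ of $D'$ over $U'$. We claim:

(∗) A set $T$ of size at most $r$ that meets $e(Y)$ for all $U$-embeddings $e$ of $Z$ with image in $H$ is a transversal of $\mathcal F$.

Indeed, if some $e(Y)$ misses $T$, the sample property moves $e(Z)$ into $H$ while keeping the image of $Y$ outside $T$. Applying (∗) to $T\cap H$ shows that every $T\in\mathcal K_i$ lies in $H$. So $K\subseteq H$. The same statements hold for $\mathcal F'$, $K'$ and $H'$.

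Put $\pi'=\pi+s(s(u,r),\pi)$. Then $f$ extends to an embedding of a $\pi$-sample over $H$, whose restriction $g$ to $H$ is $\pi$-extensible. Likewise, $f^{-1}$ extends to a $\pi$-extensible map $g'$ on $H'$.

We show by induction on $i$ that $g(\mathcal K_i)=\mathcal K'_i$ and $g'(\mathcal K'_i)=\mathcal K_i$. Let $T'\in\mathcal K'_i$. For each $U$-embedding $e$ of $Z$ with image in $H$, the set $ge(Y)$ belongs to $\mathcal F'$ and so meets $T'$. By (∗), $g^{-1}(T')$ is a transversal of $\mathcal F$. It contains a minimal transversal $T$. If $|T|<i$, then $g(T)\subsetneq T'$ is a transversal of $\mathcal F'$ by induction, contradicting minimality. Hence $g(T)=T'$.

This proves $\mathcal K'_i\subseteq g(\mathcal K_i)$, and symmetrically $\mathcal K_i\subseteq g'(\mathcal K'_i)$. The families are finite, so both inclusions are equalities.

Restrict $g$ to $U\cup K$ and $g'$ to $U'\cup K'$. Both restrictions are bijections between these sets, so $(g'g)^j$ is the identity for some $j\ge1$. Then $g^{-1}=(g'g)^{j-1}g'$ is $\pi$-extensible. Thus $g$ is a $\pi$-match, and we restrict it to $U\cup\{c\}$. ∎

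#### Growing an instance

A *realization* of a pattern $p(\vec x;\vec y)$ at a tuple $\vec c$ of distinct elements is a map $h$ from the tips to $\mathrm{dom}(D)$ with $p(\vec c;h(\vec y))\subseteq D$. It need not be injective.

The pattern is *$n$-free* at $\vec c$ in $D$ if the following holds for every $T_0\subseteq\mathrm{dom}(D)$ and every set $T_1$ of tips with $|T_0|+|T_1|\le n$: some realization maps $T_1$ injectively to elements outside $T_0$.

Fix $n\ge k\ge1$, and write all patterns of size at most $k$ with a fixed finite stock of variables. The instance $D^+$ extends $D$ as follows. For every such pattern $p$, every $\vec c$ at which $p$ is $n$-free in $D$, and every $i\in\{0,\dots,k\}$, add a petal with base $\vec c$ and new tips named $(p,\vec c,i,y)$, for $y$ in $\vec y$.

Each new fact belongs to exactly one of these petals. It contains a tip of that petal, and contains no elements other than the petal's tips and base. For $U\subseteq\mathrm{dom}(D)$, let $U^+$ consist of $U$ and the tips of all new petals whose base lies in $U$.

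**Lemma 13.** *Put $\lambda=\max(n,s(k,n))$.*

*(a) Let $p$ have size at most $k$ and be $n$-free at $\vec c$ in $D$. If $g$ embeds an $n$-sample over $\vec c$ into $D'$, then $p$ is $n$-free at $g(\vec c)$ in $D'$.*

*(b) Every $T\subseteq\mathrm{dom}(D^+)$ with $|T|\le n$ has an embedding into $D^+$ that takes values in $\mathrm{dom}(D)\cup U^+$ and fixes the elements of $T$ already in that set.*

*(c) A $\lambda$-match $f\colon U\to U'$ between $D$ and $D'$ extends to a bijection $f^+\colon U^+\to U'^+$, given by $(p,\vec c,i,y)\mapsto(p,f(\vec c),i,y)$. If $X\subseteq U^+$ and $|X|+\pi\le n$, then $f^+|_X$ is a $\pi$-match between $D^+$ and $D'^+$.*

*Proof.* (a) Given $T_0\subseteq\mathrm{dom}(D')$ and $T_1$, take a realization $h$ in $D$ for $g^{-1}(T_0)$ and $T_1$. Apply the sample property to the image of $h$ and to $g^{-1}(T_0)$, obtaining $e$. Then $geh$ is the required realization.

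(b) Treat the petals whose base is not contained in $U$ one at a time. For each, let $T_1$ be its tips in $T$. Let $T_0$ consist of $T\cap\mathrm{dom}(D)$ and the images of the elements of $T$ moved so far. Since $|T_0|+|T_1|\le n$, a realization moves $T_1$ injectively into $\mathrm{dom}(D)\setminus T_0$. The bases stay fixed, so facts are preserved.

(c) By (a), $f$ preserves $n$-freeness in both directions, so $f^+$ is a bijection. Let $Z\subseteq\mathrm{dom}(D^+)$ with $|Z|\le\pi$. Applying (b) to $X\cup Z$, we may assume that $Z\subseteq\mathrm{dom}(D)\cup U^+$. Extend $f$ to an embedding $e$ of $U\cup(Z\cap\mathrm{dom}(D))$ into $D'$. Then $e\cup f^+$ embeds $U^+\cup Z$ into $D'^+$. The argument for the inverse is symmetric. ∎

Part (c) handles sets built over elements that are already matched. The central lemma handles arbitrary small sets. It is essential that its bound $k$ does not depend on the size of $U$.

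**Lemma 14.** *Let $\ell\ge1$, $\pi\ge0$, $k=s(\ell,\pi)$ and $n\ge\max(k,\ell+\pi)$. For every $u$ there is $\pi'\ge\lambda$ with the following property. Let $f$ be a $\pi'$-match between $D$ and $D'$ with domain $U$, where $|U|\le u$, and let $X\subseteq\mathrm{dom}(D^+)$ with $|X|\le\ell$. Then some $\pi$-match between $D^+$ and $D'^+$ has domain $X$ and agrees with $f^+$ on $X\cap U^+$.*

*Proof.* Let $W$ be a $\pi$-sample of $D^+$ over $X$ with $|W|\le k$. Put $r=n+k+k\cdot s(k,n)$.

*Step 1: matching the critical part of $W$.* Start with $V=U$. As long as some element of $(W\cap\mathrm{dom}(D))\setminus V$ is $r$-critical over $V$ in $D$, add it to $V$. This happens at most $k$ times. Choose $\pi'$ by applying Lemma 12 $k$ times, with size bound $u+k$ and final precision $\lambda$. Then $f$ extends to a $\lambda$-match $f_1$ with domain $V$. Put
$$C=W\setminus V^+,\qquad C_0=C\cap\mathrm{dom}(D).$$
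No element of $C_0$ is $r$-critical over $V$. If $C$ is empty, then $f_1^+|_X$ is as required, by Lemma 13(c). So assume that $C$ is nonempty.

*Step 2: the rest of $W$ forms a free pattern.* Consider the facts of $D^+[W]$ that contain an element of $C$. Their other elements lie in $V$, because a fact containing a tip from $V^+$ lies entirely within $V^+$. These facts therefore define a pattern $p$ of size at most $k$, with base $W\cap V$ and with tips corresponding to $C$. We show that $p$ is $n$-free at this base in $D$.

Let $T_0\subseteq\mathrm{dom}(D)$ and $T_1\subseteq C$ with $|T_0|+|T_1|\le n$. Let $Z_0$ consist of $C_0$ and, for each new petal with a tip in $C$, an $n$-sample of $D$ over the base of that petal. We can ensure that $|Z_0|\le r$. Lemma 11(a) gives a $V$-embedding $e$ of $Z_0$ with $e(C_0)\cap T_0=\emptyset$. By Lemma 13(a), the pattern of each of these petals is $n$-free at the $e$-image of its base.

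Define $h$ to agree with $e$ on $C_0$. Then treat the petals one at a time. Realize each at the $e$-image of its base, so that its tips in $T_1$ are mapped injectively, outside $T_0$, and outside the images of the elements of $T_1$ placed earlier. At most $n$ elements are involved each time, so this is possible.

A fact defining $p$ is either a fact of $D$ over $V\cup C_0$ or a fact of one of these petals. In both cases it is mapped to a fact of $D$. Hence $h$ is a realization as required.

*Step 3: moving $X$ into $V^+$.* By Step 2, $D^+$ has $k+1$ new petals of pattern $p$ at this base. The set $C^*$ of tips of one of them misses $W$. Let $\sigma\colon W\to V^+$ send each element of $C$ to its copy in $C^*$ and fix $W\setminus C$. We claim that $\sigma|_X$ is a $\pi$-match between $D^+$ and itself.

The map $\sigma$ embeds the sample $W$ into $D^+$, so $\sigma|_X$ is $\pi$-extensible.

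For the inverse, let $Z\subseteq\mathrm{dom}(D^+)$ with $|Z|\le\pi$. Applying Lemma 13(b) to $\sigma(X)\cup Z$, we may assume that $Z\subseteq\mathrm{dom}(D)\cup V^+$. By Lemma 11(b), there is a $V$-embedding $e'$ of $Z\cap\mathrm{dom}(D)$ in $D$ whose image misses $C_0$. Define a map on $V^+\cup Z$ as

- $e'$ on the elements of $\mathrm{dom}(D)$,
- $\sigma^{-1}$ on $C^*$, and
- the identity on the other tips in $V^+$.

The three parts have images in the pairwise disjoint sets $\mathrm{dom}(D)\setminus C_0$, $C$ and $V^+\setminus V$, so the map is injective. Facts of $D$ are preserved by $e'$. Facts of the chosen petal are preserved by the definition of $p$. All other petals with base in $V$ are fixed pointwise. So the map is an embedding, and it extends $(\sigma|_X)^{-1}$. This proves the claim.

By Lemma 13(c), $f_1^+\circ\sigma|_X$ is now a $\pi$-match between $D^+$ and $D'^+$. It agrees with $f^+$ on $X\cap U^+$, since $\sigma$ fixes that set and $f_1^+$ extends $f^+$. ∎

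#### The game

*Proof of Theorem 4.* A UCQ$^{\neq}$ is monotone and stable by Lemma 5(b), whose proof in Section A.3 is independent of this section.

Conversely, let $Q$ be a query of arity $d$ that is monotone and stable, with thresholds $\nu$. Let an FO formula of quantifier rank $m$ define $Q$ on all instances, including those with elements that occur in no fact. Put $\ell_0=d+m+1$ and $\pi_0=0$. For $j<m$, put
$$k_j=s(\ell_j,\pi_j),\qquad n_j=\ell_j+\pi_j+k_j\,\nu(k_j),\qquad \ell_{j+1}=k_j\ell_j,$$
and let $\pi_{j+1}$ be the number that Lemma 14 provides for $\ell_j,\pi_j,n_j$ and $u=\ell_{j+1}$.

Given $D$, put $D_m=D$. For $j=m-1,\dots,0$, put $D_j=D_{j+1}^+$, using the parameters $k_j,n_j$ and tagging new names with $j$.

A pattern of size at most $k_j$ that is $n_j$-free at $\vec c$ has a sunflower at $\vec c$ with $\nu(k_j)$ petals. Indeed, its petals can be chosen one after another, each injective and avoiding $\vec c$ and the earlier tips. So $D_0$ arises from $D$ by repeatedly adding petals to sufficiently large sunflowers. By stability,
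$$\vec a\in Q(D)\iff\vec a\in Q(D_0)\qquad\text{for all }\vec a\text{ over }\mathrm{dom}(D).\tag{1}$$

**Claim.** *If $\vec a\mapsto\vec a'$ is a $\pi_m$-match between $D$ and $D'$, then $\vec a\in Q(D)$ iff $\vec a'\in Q(D')$.*

By (1), it suffices to show that Duplicator wins the $m$-round Ehrenfeucht–Fraïssé game on $(D_0,\vec a)$ and $(D'_0,\vec a')$.

For a tuple $\vec b$ over $D_0$ of length at most $d+m$, define its *supports* $S_j(\vec b)\subseteq\mathrm{dom}(D_j)$ as follows. The set $S_0(\vec b)$ consists of the entries of $\vec b$. The set $S_{j+1}(\vec b)$ results from $S_j(\vec b)$ by replacing each element outside $D_{j+1}$ with the base of its petal. Then $|S_j(\vec b)|\le\ell_j$ and $S_j(\vec b)\subseteq S_{j+1}(\vec b)^+$.

Let $f$ be a $\pi_j$-match between $D_j$ and $D'_j$ with domain $S_j(\vec b)$. If $j>0$, then Lemma 13(c) shows that $f^+$ restricts to a $\pi_{j-1}$-match on $S_{j-1}(\vec b)$. Iterating, we obtain a partial isomorphism $\hat f$ between $D_0$ and $D'_0$ defined on $\vec b$. For each entry $b$, the element $\hat f(b)$ is obtained by applying $f$ to the members of $S_j(b)$ in the nested name of $b$. In particular, it depends only on the restriction of $f$ to $S_j(b)$.

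Call a position $(\vec b,\vec b')$ *$j$-good* if $\vec b'=\hat f(\vec b)$ for such an $f$. This notion is symmetric, since $f$ then has range $S_j(\vec b')$ and $f^{-1}$ takes $\vec b'$ back to $\vec b$ in the same way. The initial position is $m$-good, and a $0$-good position is a partial isomorphism.

Suppose that $(\vec b,\vec b')$ is $(j+1)$-good via $f$, with $j+1$ rounds left. By symmetry, let Spoiler choose $c$ in $D_0$. Apply Lemma 14 with $U=S_{j+1}(\vec b)$ and $X=S_j(\vec b c)$. It gives a $\pi_j$-match $g$ on $X$ that agrees with $f^+$ on $S_j(\vec b)$. Hence $\hat g(\vec b)=\vec b'$. Duplicator answers with $\hat g(c)$ and reaches a $j$-good position. This proves the claim.

Now let $\vec a\in Q(D)$, and let $H$ be a $\pi_m$-sample of $D$ over $\vec a$ of size at most $s(d,\pi_m)$. The identity on $\vec a$ is a $\pi_m$-match between $D$ and $D[H]$. So $\vec a\in Q(D[H])$.

Up to isomorphism, there are finitely many pairs $(E,\vec a)$ with $\vec a\in Q(E)$ and $|\mathrm{dom}(E)|\le s(d,\pi_m)$. Turn the facts of each pair into a CQ$^{\neq}$ with answer tuple $\vec a$ and inequalities between all distinct variables. We have just shown that $Q$ is contained in the union of these queries. Monotonicity gives the reverse inclusion. ∎

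### A.3 Remaining Proofs of Section 4

*Proof of Lemma 5.* Monotonicity is immediate for (b). For (a), an interpretation that satisfies the rules on an instance still does so when restricted to a subinstance, and no new goal rule fires.

For stability, let $D'$ result from $D$ by adding a petal of size at most $k$. By monotonicity, it suffices to show that an answer $\vec a$ on $D'$ with entries in $\mathrm{dom}(D)$ is an answer on $D$. The entries of such a tuple occur in facts of $D$.

(a) Let the program have $c$ unary intensional predicates and at most $v$ variables per rule. Put $\nu(k)=(v+1)2^{ck}$. Suppose that an interpretation on $D$ satisfies the non-goal rules and fires no goal rule for $\vec a$. Some $v+1$ petals of the sunflower agree, tip by tip, on all unary intensional predicates. Interpret these predicates on the new tips in the same way.

Suppose that an assignment in $D'$ violates a rule or fires a goal rule for $\vec a$. It misses the tips of one of the $v+1$ petals. Replace the new tips by the corresponding tips of that petal. This preserves facts, inequalities, and the truth values of all intensional atoms. We obtain an assignment of the same kind in $D$, a contradiction.

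(b) Let each disjunct have at most $v$ inequalities, and put $\nu(k)=2v+1$. Take a match of a disjunct in $D'$. The values of the variables in its inequalities miss the tips of some old petal. Mapping the new petal onto that petal yields a match in $D$ with the same answer. ∎

*Proof of Corollary 6.* (a) The first statement combines Theorem 4 and Lemma 5(a). For the second, equivalence to a UCQ$^{\neq}$ means that each fact about the predicate is derivable from a subinstance of bounded size. On such subinstances, the program converges in a bounded number of rounds.

(b) By Theorem 4 and Lemma 5(b), each answer is an answer on a subinstance of bounded size. For each of the finitely many isomorphism types of such a subinstance with an answer, keep one disjunct that returns this answer.

(c) Let $\Sigma$ be the set of dependencies, $q$ the CQ, and $\vec a$ a certain answer on $D$. We claim that, *without* unique names, $\Sigma\cup D$ entails either $q(\vec a)$ or an equality $b=c$ between distinct constants of $D$. Otherwise, take a model refuting $q(\vec a)$ and, for each pair of distinct constants, a model separating them. Their direct product satisfies $\Sigma\cup D$, has unique names, and refutes $q(\vec a)$, a contradiction.

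Turn $D$ into a CQ with answer tuple $\vec a$, adding $b\ne c$ in the second case. This query is contained in $Q$ and returns $\vec a$ on $D$. So $Q$ is a union of CQ$^{\neq}$s with at most one inequality each, and (b) applies. ∎

### A.4 Proofs of Section 5

*Proof of Theorem 7.* For 1 ⇒ 2, rewrite $N(\vec x)$ with respect to the DL-Lite$_{\mathcal R}$ TBox and substitute the source queries. Lemma 1(b) gives 3 ⇒ 4, and 4 ⇒ 1 is trivial.

For 2 ⇒ 3, fix $N\in\mathrm{sig}(\mathcal T)$. Let $Q_N$ return $\mathit{cert}(N(\vec x),\mathcal P,D)$ if $D$ is legal, and all tuples of elements occurring in facts otherwise. Legality is FO-definable, so $Q_N$ is FO-definable on all instances. We show that it is defined by a monadic program with inequalities.

Let $\Pi_0$ consist of the mapping rules and rules 1–5. By Lemma 1(a), $\vec a\in Q_N(D)$ iff one of the following holds:

- $\Pi_0$ derives $N(\vec a)$;
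- $\Pi_0$ derives $\bot$ and $\top(\vec a)$;
- a constraint is violated, and the entries of $\vec a$ occur in facts.

Each alternative is expressed by goal rules.

It remains to eliminate the role names. Apart from mapping rules, a rule of $\Pi_0$ with a role in its head has only two variables and exactly one role atom in its body, on those variables. Hence a role fact on $\{a,b\}$ is derived from a mapping rule through a chain of role facts on $\{a,b\}$, with unary facts about $a$ and $b$ as side conditions. A shortest chain contains at most $2|\mathrm{sig}(\mathcal T)|$ role facts. We can therefore replace every role atom in a body by its finitely many unfoldings along such chains, and delete the rules with roles in their heads. The resulting program is monadic.

By Corollary 6(a), $Q_N$ is equivalent to a UCQ$^{\neq}$. Subinstances of legal instances are legal. Hence there is a bound $b$ such that, for legal $D$, every $\mathrm{sig}(\mathcal T)$-fact in $\Pi^\infty(D)$ is derivable from a subinstance with at most $b$ elements. On such instances, $\Pi$ converges within a fixed number $k_0$ of rounds. So $\Pi^{k_0}(D)$ contains all $\mathrm{sig}(\mathcal T)$-facts of $\Pi^\infty(D)$. One more round derives all $\top$-facts, and another derives $\bot$ and the $A_t$-facts wherever they are derivable. Condition 3 holds with $k=k_0+2$. ∎

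*Proof of Theorem 8.* For fixed $k$, Condition 3 of Theorem 7 says that $\Pi^{k+1}(D)=\Pi^k(D)$ for all legal $D$. A counterexample can be shrunk to the facts used by one derivation of depth $k+1$. The condition is therefore decidable for each $k$, and rewritability is r.e.

For hardness, take a deterministic two-counter machine that starts in state $0$ with both counters zero and has no transition out of its halting state. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero.

The schema has the predicates $\mathit{Conf}(c,v_1,v_2)$, $\mathit{Next}(c,c')$, $\mathit{Pred}(v,w)$, $\mathit{Start}(c)$ and $\mathit{Zero}(v)$. The TBox contains $\top\sqsubseteq{\le}1\,F.\top$ and $E\sqsubseteq\bot$, and it contains $B_i\sqsubseteq\forall R_\alpha.B_j$ for each transition $\alpha$ from state $i$ to state $j$. We may assume that state $0$ has a transition. The mapping contains
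$$\begin{aligned}
\mathit{Pred}(x,y),\mathit{Pred}(x,z)&\leadsto F(y,z),\\
\mathit{Conf}(x,y,u),\mathit{Conf}(x,z,w)&\leadsto F(y,z),\\
\mathit{Conf}(x,u,y),\mathit{Conf}(x,w,z)&\leadsto F(y,z),\\
\mathit{Zero}(x),\mathit{Pred}(x,y)&\leadsto E(x),\\
\mathit{Start}(x),\mathit{Conf}(x,y,z),\mathit{Zero}(y),\mathit{Zero}(z)&\leadsto B_0(x).
\end{aligned}$$
For a transition $\alpha$ on the first counter, it also contains
$$\mathit{Next}(c,c'),\mathit{Conf}(c,v,w),\mathit{Conf}(c',v',w),\theta_\alpha\leadsto R_\alpha(c,c').$$
Here $\theta_\alpha$ is $\mathit{Pred}(v',v)$ for an increment, $\mathit{Pred}(v,v')$ for a decrement, and $\mathit{Zero}(v),\mathit{Zero}(v')$ for a zero check. The second counter is treated symmetrically.

Whenever the mapping produces $F(a,b)$, it also produces $F(a,a)$. So $D$ is consistent iff the first attribute is a key of both $\mathit{Pred}$ and $\mathit{Conf}$, and no element of $\mathit{Zero}$ has an outgoing $\mathit{Pred}$-edge. This is an FO condition. In a consistent instance, each element has at most one *value*, namely the length of a $\mathit{Pred}$-path from it to $\mathit{Zero}$.

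On a consistent instance, the only entailed facts not produced by the mapping are facts $B_j(c)$. Such a fact is entailed iff a path of $R_\alpha$-edges with matching states leads from a mapped $B_0$-fact to $c$ and ends in state $j$. By induction, a path of this kind with $\tau$ edges follows the first $\tau$ steps of the run, and the values in $\mathit{Conf}$ are the counter contents.

If the machine halts, these paths have bounded length, so Condition 2 of Theorem 7 holds. If it does not halt, encode its first $\tau$ steps by a $\mathit{Next}$-path $c_0,\dots,c_\tau$, with only $c_0$ in $\mathit{Start}$ and with counter values taken from one $\mathit{Pred}$-chain. This instance is consistent, and deriving the state of $c_\tau$ requires all $\tau$ of its $\mathit{Next}$-facts. As $\tau$ is arbitrary, Condition 3 fails. ∎

*Proof of Theorem 9.* The schema has unary predicates $V,B$ and binary predicates $L,S$. The mapping is
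$$\begin{aligned}
V(x),B(x)&\leadsto A(x),\\
V(x),V(y),S(x,y),L(x,y)&\leadsto R(x,y),\\
L(x,y),L(y,x)&\leadsto E(x),\\
L(x,y),L(y,z),L(z,x)&\leadsto E(x),\\
S(x,y),L(x,z),L(z,y)&\leadsto E(x),\\
V(x),V(y),x\ne y,\neg L(x,y),\neg L(y,x)&\leadsto E(x).
\end{aligned}$$
An instance is consistent iff the last four source queries have no answers. In that case $L$ is a strict linear order on $V$, and $R$ can relate an element only to its immediate successor in $V$. Hence $A(a)$ is entailed iff $a\in V$ and there is some $b\le a$ in $V\cap B$ such that every $c\in V$ with $b\le c<a$ has an $R$-successor.

The certain answers to $A(x)$, $R(x,y)$ and $E(x)$ are therefore FO-definable on all instances. Map these three FO queries to $A$, $R$ and $E$, and keep only trivial axioms. Since the original TBox has no existential axioms, the result is a CQ-rewriting.

Suppose that some CQ-rewriting had existential source queries. Then the certain answers to $A(x)$ would be defined by an existential formula, so each answer would persist in an induced subinstance of bounded size. Take $V=\{0,\dots,n\}$ and $B=\{0\}$, with $L$ the natural order and $S$ the successor relation. Then $A(n)$ is entailed. Every proper induced subinstance is consistent and does not entail $A(n)$. For large $n$, this is a contradiction. ∎
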